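\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Reg}{\overline{\mathcal{R}}(T)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}

\title{Bandit Linear Control with Free Exploration:\\ Minimax Regret for Every Noise Distribution}
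\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit linear control, a learner steers a known linear system under stochastic noise and adversarial costs, and sees only the cost that it pays. For strongly convex and smooth costs, the best known regret over $T$ rounds is of order $\sqrt T$. We show that when the learner knows the cost of its own actions, and only the state cost is hidden, the optimal regret is dictated by the noise and can be exponentially smaller. For every bounded noise distribution we determine the minimax regret up to a factor of $\log^2T$: it is a finite-horizon version of the Fisher information. It is polylogarithmic when the Fisher information is finite, $T^{1/5}$ for uniform noise, and $\sqrt T$ for finitely supported noise, and every exponent between $0$ and $1/2$ occurs. For sufficiently smooth costs, one algorithm attains the optimal rate for all distributions without knowing which one it faces. For costs with $s$ bounded derivatives in dimension $d$, polylogarithmic regret under unknown noise of bounded Fisher information is possible if and only if $s\ge1+d/2$.
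\end{abstract}

\section{Introduction}

A learner that sees only the cost of its own decisions usually has to pay for information. It tries actions that it believes to be worse, in order to find out how the cost responds. In a stochastic environment some of this work is done for it, because the noise keeps moving the system to states that the learner did not choose. We ask what this free exploration is worth in the basic model of continuous control,
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+Bu_t+w_t .
\end{equation}
Here $x_t\in\R^d$ is the state, $u_t\in\R^k$ is the action, $w_t$ is random noise, and round $t$ is charged $c_t(x_t,u_t)$ for a cost function $c_t$ chosen by an adversary.

Cassel and Koren~\cite{CK} introduced the bandit version of this problem and obtained $\tilde O(\sqrt T)$ regret for strongly convex and smooth costs. With full feedback the regret is polylogarithmic~\cite{AHS}, and they concluded that the two feedback models are separated. The $\sqrt T$ rate has been regarded as optimal since then, on the strength of Shamir's lower bound for stateless bandit optimization~\cite{Shamir}.

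In that lower bound, however, nothing perturbs the point at which the cost is evaluated. It applies to an unknown cost on the \emph{action}, which the learner sets exactly. It says nothing about an unknown cost on a noisy \emph{state}. The latter is a natural case: the designer knows what actuation costs, and does not know how the environment will judge the resulting state. To our knowledge, no regret bound below $\sqrt T$ was known for it under adversarial costs, even for quadratic costs and Gaussian noise.

\paragraph{Contributions.}
We consider costs $c_t(x,u)=g_t(x,u)+h_t(x)$, where $g_t$ is revealed after the round and $h_t$ is seen only through the incurred cost. To each noise distribution $\mu$ we attach a number $\cI_T(\mu)$, its \emph{Fisher information at horizon $T$}. Our main result (Theorem~\ref{thm:main}) is that the minimax regret lies between constant multiples of
\[
\cI_T(\mu)\qquad\text{and}\qquad(1+\cI_T(\mu))\log^2T ,
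\]
with constants that do not depend on $\mu$. The upper bound holds for every controllable system, and the lower bound already holds for $x_{t+1}=u_t+w_t$. For strongly convex and smooth costs this gives the following rates.

\begin{center}
\begin{tabular}{lcc}
\toprule
Noise distribution & Best earlier bound & Minimax regret\\
\midrule
finite Fisher information & $\tilde O(\sqrt T)$ & $O(\log^2T)$\\
any log-concave density & $\tilde O(\sqrt T)$ & $\tilde O(T^{1/5})$\\
uniform on a convex body & $\tilde O(\sqrt T)$ & $\tilde\Theta(T^{1/5})$\\
density $\propto(1-w^2)^a$ on $[-1,1]$, $|a|<1$ & $\tilde O(\sqrt T)$ & $\tilde\Theta(T^{(1-a)/(5+a)})$\\
finite support & $\tilde O(\sqrt T)$ & $\tilde\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}

In the first row, the polynomial gap between bandit and full feedback disappears. The algorithm there is deterministic and efficient, and it never explores. Its regret is polylogarithmic under Gaussian noise as well. The table also shows that the usual lower bound on the noise covariance does not determine the difficulty of the problem.

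We then remove the assumption that $\mu$ is known. If the hidden costs lie in a Hilbert class, such as the quadratics or a Sobolev space, a single algorithm has regret $\tilde O(1+\cI_T(\mu))$ for all $\mu$ (Theorem~\ref{thm:unknown}). For costs with $s$ bounded derivatives, polylogarithmic regret under unknown noise of bounded Fisher information is possible exactly when $s\ge1+d/2$ (Theorem~\ref{thm:threshold}).

\paragraph{Related work.}
Bandit control was introduced in~\cite{CK} and, for adversarial disturbances, in~\cite{GHH}. The $\tilde O(\sqrt T)$ rate was extended to semi-adversarial and adversarial disturbances in~\cite{SNH,SSNH,SL}, and exploration in action space was used in~\cite{Ghai}. These works allow the whole cost to be hidden, and they all inject their own perturbations. With full feedback, logarithmic or polylogarithmic regret is known in several settings~\cite{AHS,FS,Simchowitz,Xu}. We use the policy parameterization of~\cite{Agarwal}, and a Newton update~\cite{HAK} in the spirit of~\cite{FS,Simchowitz}. Bias--variance tradeoffs for gradient estimates in stateless problems are studied in~\cite{Hu}.

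The closest result in spirit is that of Cassel, Cohen and Koren~\cite{CCK}, who use the process noise to obtain logarithmic regret when a fixed quadratic cost is known and part of the dynamics is not. Free exploration is also known in linear contextual bandits~\cite{Kannan}. In both cases a fixed finite-dimensional parameter is being learned, whereas our hidden costs are nonparametric and change arbitrarily.

Several of our tools come from statistics. Estimating a mean gradient by weighting function values with the score is the method of average derivatives~\cite{Stoker,HS}. The duality between linear estimators and two-point lower bounds follows Donoho~\cite{Donoho}; see also~\cite{HW}. We learn the weights by averaged least mean squares~\cite{BM}, and our lower bound for unknown noise uses random bumps as in~\cite{BirgeMassart,Robins}. The difference here is that the learner can change the sampling distribution adaptively, at a price, while the function changes on every round.

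\section{Preliminaries}

\subsection{Problem Setup: Hidden State Costs}

The system~\eqref{eq:dyn} is known and starts at $x_1=w_0$. An oblivious adversary fixes costs $c_t(x,u)=g_t(x,u)+h_t(x)$ for $t\le T$, where $T\ge3$. On round $t$:
\begin{enumerate}[nosep,label=(\arabic*)]
\item the learner sees $x_t$ and chooses $u_t$;
\item it pays and observes $c_t(x_t,u_t)$, and the function $g_t$ is revealed;
\item the state moves to $x_{t+1}$.
\end{enumerate}
The learner can therefore recover $w_t$ and the single value $h_t(x_t)$. The main example is a known action cost $g_t(x,u)=u\T R_tu$.

Fix $\kappa\ge1$ and $0<\gamma<1$. The benchmark consists of the affine controllers $u_t=-Kx_t+\bar u$ with $\|K\|,\|\bar u\|\le\kappa$ and $\|(A-BK)^i\|\le\kappa(1-\gamma)^i$ for all $i\ge0$. Up to the value of $\kappa$, it contains the strongly stable controllers of~\cite{CK}. If $J$ and $J_{K,\bar u}$ are the total costs of the learner and of such a controller, the pseudo-regret is
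\[
\Reg=\sup_{K,\bar u}\E[J-J_{K,\bar u}].
\]

Write $\B_r$ for the closed ball of radius $r$ around the origin of $\R^d$. A \emph{cost class} is a normed space $\cH$ of continuously differentiable functions on $\B_4$ such that
\begin{equation}\label{eq:class}
|h(x)|\le\|h\|_\cH\quad\text{and}\quad\|\nabla h(x)\|\le\|h\|_\cH\qquad\text{for all }x\in\B_4 .
\end{equation}
We use three examples, with $s$ an integer and the norms scaled so that~\eqref{eq:class} holds: the space $\cC^s=W^{s,\infty}(\B_4)$ of functions with $s\ge2$ bounded derivatives, the Sobolev space $\cW^s=W^{s,2}(\B_4)$ with $s>1+d/2$, and the space $\cQ$ of polynomials of degree at most two with a Euclidean norm. The last two are Hilbert spaces.

\paragraph{Assumptions.} The class $\cH$ and the constants $\alpha,\beta,L>0$ are known.
\begin{enumerate}[nosep]
\item (System) The pair $(A,B)$ is controllable.
\item (Noise) The $w_t$ are i.i.d.\ with a law $\mu$ on $\B_1$. Until Section~\ref{sec:ext}, $\mu$ is known.
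\item (Curvature) Each $c_t$ is $\alpha$-strongly convex. Both $g_t$ and $h_t$ are $\beta$-smooth (their gradients are $\beta$-Lipschitz), and their gradients at the origin have norm at most $\beta$.
\item (Hidden costs) $\|h_t(y+\cdot)\|_\cH\le L$ whenever $\|y\|\le D$. The radius $D$ depends only on $A,B,\kappa,\gamma$ and is fixed in Section~\ref{sec:redsetup}.
\end{enumerate}
For $\cH=\cC^2$, the last assumption only adds a bound on $|h_t(0)|$, so this is the case of general strongly convex and smooth costs. The letters $c,C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $A,B,\kappa,\gamma,\alpha,\beta,L,\cH$, and not on $\mu$ or $T$.

\subsection{Probes and Fisher Information}

Suppose that $\mu$ has a density $p$ that is weakly differentiable on all of $\R^d$. Its Fisher information is $I(\mu)=\E\|\nabla\log p(w)\|^2$. For other laws, including uniform ones, $I(\mu)=\infty$. When $I(\mu)<\infty$, integration by parts gives
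\begin{equation}\label{eq:stein}
\E\nabla h(w)=\E[h(w)\phi(w)],\qquad\phi=-\nabla\log p ,
\end{equation}
so one value of $h$ gives an unbiased estimate of its mean gradient. For rougher noise we allow some bias, and we let the learner add a perturbation of its own, called a \emph{dither}.

\begin{definition}[probe]
A dither law is a symmetric distribution $\pi$ on $\B_3$. A probe is a pair $(\pi,\phi)$ with $\phi:\B_4\to\R^d$. For independent $w\sim\mu$ and $\zeta\sim\pi$, its energy, second moment and bias are
\[
\rho^2=\E\|\zeta\|^2,\qquad V=\E\|\phi(w+\zeta)\|^2,\qquad
b=\sup_{\|h\|_\cH\le1}\bigl\|\E[h(w+\zeta)\phi(w+\zeta)]-\E\nabla h(w)\bigr\| .
\]
\end{definition}

\begin{definition}[Fisher information at horizon $T$]
\begin{equation}\label{eq:info}
\cI_T(\mu,\pi)=\sup_{0\ne h\in\cH}\frac{\|\E\nabla h(w)\|^2}{\E h(w+\zeta)^2+\|h\|_\cH^2/T},
\qquad
\cI_T(\mu)=\inf_\pi\bigl\{\cI_T(\mu,\pi)+T\,\E\|\zeta\|^2\bigr\}.
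\end{equation}
\end{definition}

Both quantities are nondecreasing in $T$, and $\cI_T(\mu,\pi)\le T$ by~\eqref{eq:class}. With $\zeta=0$ and $T=\infty$, the ratio is the one in Huber's variational definition of Fisher information~\cite{Huber}. For every class, \eqref{eq:stein} and Cauchy--Schwarz give
\begin{equation}\label{eq:leI}
\cI_T(\mu)\le\cI_T(\mu,\delta_0)\le I(\mu),
\end{equation}
where $\delta_0$ is the point mass at the origin.

\subsection{Disturbance-Action Policies}\label{sec:dap}

By pole placement, there is a matrix $K_0$ such that $A_0=A-BK_0$ is stable and $A_0^dB=0$. Write $u_t=-K_0x_t+v_t$ and $z_t=(x_t,u_t)$, with $v_t=0$ for $t\le0$ and $w_t=0$ for $t<0$. If $z_t^0$ is the trajectory with $v\equiv0$, then
\begin{equation}\label{eq:fir}
z_t=z_t^0+\sum_{i=0}^dG_iv_{t-i},\qquad v_t=[K_0\ \ I]\,z_t,\qquad
G_0=\begin{bmatrix}0\\I\end{bmatrix},\quad G_i=\begin{bmatrix}I\\-K_0\end{bmatrix}A_0^{i-1}B\quad(i\ge1).
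\end{equation}
Controllability also gives matrices $N_1,\dots,N_d$ with $\sum_{i=1}^dA_0^{i-1}BN_i=I$. They are used only to produce the dither. For probes with $\pi=\delta_0$, it is enough that $(A,B)$ be stabilizable.

Following~\cite{Agarwal}, we let $v_t$ depend affinely on recent noise. Put $H=\lceil\gamma^{-1}\log T\rceil$. For $\theta=(M^{[0]},\dots,M^{[H]})$, with $M^{[0]}\in\R^k$ and the other blocks in $\R^{k\times d}$, define
\[
Y_t\theta=M^{[0]}+\sum_{i=1}^HM^{[i]}w_{t-i},\qquad
\Theta=\bigl\{\theta:\|M^{[i]}\|\le C_0(1-\gamma)^i\text{ for all }i\bigr\}.
\]
We treat $\theta$ as a Euclidean vector and $Y_t$ as a matrix, with $Y_t=0$ for $t\le0$. Both $\|\theta\|$ and $\|Y_t\theta\|$ are at most $C$ on $\Theta$. Let $z_t^\theta$ be the trajectory with $v_t=Y_t\theta$.

\begin{lemma}\label{lem:dap}
For a suitable $C_0=C_0(A,B,\kappa,\gamma)$, every benchmark controller has a deterministic $\theta\in\Theta$ with $|J_{K,\bar u}-\sum_tc_t(z_t^\theta)|\le C$.
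\end{lemma}
\begin{proof}
Let $A_K=A-BK$. The controller has $v_t=\bar u+(K_0-K)x_t$ and $x_t=\sum_{i=1}^tA_K^{i-1}w_{t-i}+\sum_{i=1}^{t-1}A_K^{i-1}B\bar u$. Take
\[
M^{[0]}=\bar u+(K_0-K)(I-A_K)^{-1}B\bar u,\qquad M^{[i]}=(K_0-K)A_K^{i-1}.
\]
Then $\|v_t-Y_t\theta\|\le C(1/T+(1-\gamma)^t)$, which sums to at most $C$. The claim follows from~\eqref{eq:fir}, because both trajectories stay in a bounded set on which the costs are $C$-Lipschitz.
\end{proof}

\section{Algorithm and Main Results}

Our main theorem identifies $\cI_T(\mu)$ with the minimax regret.

\begin{theorem}\label{thm:main}
The following hold for every law $\mu$ on $\B_1$ and every $T\ge3$.
\begin{enumerate}[label=(\roman*)]
\item For every cost class there is a probe with which Algorithm~\ref{alg:main} satisfies
\[
\Reg\le C\,(1+\cI_T(\mu))\log^2T .
\]
If $I(\mu)<\infty$, the explicit probe $(\delta_0,-\nabla\log p)$ gives $\Reg\le C(1+I(\mu))\log^2T$.
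\item Let $\cH$ be $\cC^s$ with $s\ge2$, or $\cW^s$ with $s>2+d/2$. Let $A=0$, $B=I$, $\alpha=1$, $\beta=2$ and $L=1+\|1\|_\cH$. For every algorithm there is a cost sequence on which
\[
\Reg\ge c\,\cI_T(\mu).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:analysis}. The rate is minimax over systems as well as costs, and a particular system may be easier. The restriction to hidden \emph{state} costs cannot be dropped, since a hidden action cost contains the stateless problem of~\cite{Shamir} whatever the noise is.

The next proposition evaluates the rate. Its case $s=2$ gives the table in the introduction, and it is proved in Appendix~\ref{app:rates}.

\begin{proposition}\label{prop:rates}
Let $\cH=\cC^s$ in (a)--(d). The implied constants in (b)--(e) may depend on $\mu$.
\begin{enumerate}[nosep,label=(\alph*)]
\item Every $\mu$ satisfies $\cI_T(\mu)\le\min\{I(\mu),C\sqrt T\}$.
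\item If $\mu$ has a bounded density with convex superlevel sets, then $\cI_T(\mu)=O(T^{1/(2s+1)})$. This order is exact for the uniform law on any convex body.
\item If $d=1$ and $\mu$ has density proportional to $(1-w^2)^a$ with $|a|<1$, then $\cI_T(\mu)=\Theta(T^{(1-a)/(2s+1+a)})$.
\item If $\mu$ has finite support, then $\cI_T(\mu)=\Theta(\sqrt T)$.
\item For $\cH=\cQ$, we have $\cI_T(\mu,\delta_0)=O(1)$ if $\mu$ is symmetric about its mean with nonsingular covariance, or if no nonzero element of $\cQ$ vanishes on its support.
\end{enumerate}
\end{proposition}

The algorithm has three parts.
\begin{enumerate}[label=(\arabic*)]
\item The gradient of the hidden cost is estimated by $h_t(x_t)\phi(w_{t-1}+\zeta_t)$. This works because the latest noise $w_{t-1}$ moves the states of all controllers by the same amount. It changes where $h_t$ is evaluated, but not the difference between the learner's state and the comparator's.
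\item The dither $\zeta_t$, if there is one, is steered into $x_t$ over the preceding $d$ rounds. Learning takes place on the trajectory $\bar z_t$ with the dithers removed.
\item The policy is updated by $m=3d+1$ interleaved Newton iterations, a standard way to handle delay~\cite{WO}. The delay keeps $\bar z_t$ independent of the dithers that are active at time $t$.
\end{enumerate}
Given the probe, the work per round is dominated by one projection onto a convex set of dimension $k(dH+1)$. Below, $\Pi_\Theta^\Lambda$ is the projection onto $\Theta$ in the norm $\|\theta\|_\Lambda^2=\theta\T\Lambda\theta$.

\begin{algorithm}[t]
\caption{Bandit control with free exploration}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} probes $(\pi_t,\phi_t)$, taken to be $(\delta_0,0)$ for $t\le m$ and for $t>T$, where $m=3d+1$
\State \textbf{set:} $\lambda=\alpha/(2+2\|K_0\|^2)$, \ $\theta_1=\dots=\theta_m=0$, \ $\zeta_1=\dots=\zeta_d=0$, \ $\Lambda_t=I$ for $t\le0$
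\For{$t=1,\dots,T$}
\State Draw $\zeta_{t+d}\sim\pi_{t+d}$ and play $u_t=-K_0x_t+Y_t\theta_t+\sum_{i=1}^dN_i\zeta_{t+i}$
\State Observe $g_t$, and recover $h_t(x_t)$ and $w_t$
\State $\bar z_t=z_t^0+\sum_{i=0}^dG_iY_{t-i}\theta_{t-i}$, \quad $\Lambda_t=\Lambda_{t-m}+\lambda Y_t\T Y_t$
\State $\hat\nabla_t=\nabla g_t(\bar z_t)+\bigl(h_t(x_t)\,\phi_t(w_{t-1}+\zeta_t),\,0\bigr)$
\If{$\tau=t-d\ge1$}
\State $q_\tau=\sum_{i=0}^dG_i\T\hat\nabla_{\tau+i}$, \quad $\theta_{\tau+m}=\Pi_\Theta^{\Lambda_\tau}\bigl(\theta_\tau-\Lambda_\tau^{-1}Y_\tau\T q_\tau\bigr)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{From Probes to Regret}

In this section we bound the regret of Algorithm~\ref{alg:main} in terms of the energy, second moment and bias of its probes. We allow the probes to be learned from past noise, as Section~\ref{sec:ext} will require.

\subsection{Setup}\label{sec:redsetup}

Call a sequence of probes \emph{admissible} if $(\pi_t,\phi_t)$ is determined by $w_0,\dots,w_{t-m}$ and an independent auxiliary random variable. Let $\rho_t^2,V_t,b_t$ be the parameters of the $t$-th probe. We think of $\zeta_t$ as generated from $\pi_t$ by an independent seed $U_t$.

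Since $\theta_t\in\Theta$ and $\|\zeta_t\|\le3$, the states of the algorithm are bounded by a constant that depends only on $A,B,\kappa,\gamma$. We take $D$ to be this constant plus $4$.

Write $\bar z_t=(\bar x_t,\bar u_t)$. By~\eqref{eq:fir} and the choice of the $N_i$, the difference $z_t-\bar z_t$ is a fixed linear function of the dithers $\zeta_{t'}$ with $|t'-t|\le d$, and
\begin{equation}\label{eq:dither}
x_t=\bar x_t+\zeta_t+\xi_t,
\end{equation}
where $\xi_t$ is a fixed linear function of the $\zeta_{t'}$ with $0<|t'-t|<d$. By induction, $\hat\nabla_t$ uses only seeds of index at most $t+d$, and $q_t$ only those of index at most $t+2d$. Hence
\begin{equation}\label{eq:indep}
\theta_1,\dots,\theta_t\text{ and }\bar z_t\text{ use only seeds of index less than }t-d .
\end{equation}

\subsection{Base Algorithm}

The Newton update has a pathwise guarantee. For the analysis, put $\hat\nabla_t=0$ for $t>T$ and complete the updates for all $\tau\le T$. Let $\ell_t=\operatorname{tr}(Y_t\Lambda_t^{-1}Y_t\T)$, which is a function of $w_0,\dots,w_{t-1}$.

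\begin{lemma}\label{lem:newton}
We have $\sum_t\ell_t\le C\log^2T$. For every $\theta\in\Theta$, the differences $\Delta_t=\bar z_t-z_t^\theta$ satisfy
\[
\sum_{t=1}^T\ip{\hat\nabla_t}{\Delta_t}\le\frac\alpha4\sum_{t=1}^T\|\Delta_t\|^2+\frac12\sum_{t=1}^T\ell_t\|q_t\|^2+C .
\]
\end{lemma}
\begin{proof}
We have $\lambda\ell_t=\operatorname{tr}(\Lambda_t^{-1}(\Lambda_t-\Lambda_{t-m}))\le\log\det\Lambda_t-\log\det\Lambda_{t-m}$. This telescopes along each residue class modulo $m$. The dimension is $k(dH+1)$ and $\|Y_t\|^2\le H+1$, so the first claim follows.

Let $a_t=Y_t(\theta_t-\theta)$. By~\eqref{eq:fir}, $\Delta_t=\sum_iG_ia_{t-i}$ and $a_t=[K_0\ I]\Delta_t$. Therefore
\[
\sum_t\ip{\hat\nabla_t}{\Delta_t}=\sum_t\ip{q_t}{a_t},\qquad\frac\lambda2\|a_t\|^2\le\frac\alpha4\|\Delta_t\|^2 .
\]
The projection does not increase the $\Lambda_t$-distance to $\theta$, so
\begin{align*}
2\ip{q_t}{a_t}&\le\|\theta_t-\theta\|_{\Lambda_t}^2-\|\theta_{t+m}-\theta\|_{\Lambda_t}^2+\ell_t\|q_t\|^2\\
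&=\lambda\|a_t\|^2+\|\theta_t-\theta\|_{\Lambda_{t-m}}^2-\|\theta_{t+m}-\theta\|_{\Lambda_t}^2+\ell_t\|q_t\|^2 .
\end{align*}
On summing over $t$, the two middle terms contribute at most $m\|\theta\|^2\le C$.
\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm:reduction}
With any admissible probes, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le C\Bigl(1+\E\max_tV_t\Bigr)\log^2T+C\sum_{t=1}^T\E[b_t^2+\rho_t^2].
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dap}, it is enough to compete with a fixed $\theta\in\Theta$.

\emph{Cost of the dither.} Condition on all the noise, the auxiliary variable, and the seeds of index less than $t-d$. Then $\bar z_t$ is fixed by~\eqref{eq:indep}, and $z_t-\bar z_t$ has mean zero because dither laws are symmetric. Smoothness gives
\begin{equation}\label{eq:s1}
\sum_t\E c_t(z_t)\le\sum_t\E c_t(\bar z_t)+C\sum_t\E\rho_t^2 .
\end{equation}

\emph{Cost of the bias.} Let $\mathcal G_t$ be generated by $w_0,\dots,w_{t-2}$, the auxiliary variable, and all seeds other than $U_t$. Given $\mathcal G_t$, the pair $(w_{t-1},\zeta_t)$ has law $\mu\otimes\pi_t$. The vectors $\bar x_t-w_{t-1}$ and $\xi_t$ are $\mathcal G_t$-measurable, and so is the state component of $\Delta_t$, which equals
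\[
\sum_{i=1}^dA_0^{i-1}B\,Y_{t-i}(\theta_{t-i}-\theta).
\]
Put $y_t=\bar x_t-w_{t-1}+\xi_t$. By~\eqref{eq:dither}, $x_t=y_t+w_{t-1}+\zeta_t$, and so $\|y_t\|\le D$. Apply the definition of the bias to $h_t(y_t+\cdot)$, and use the smoothness of $h_t$ to remove the shift $\xi_t$. This gives
\[
\bigl\|\E[\nabla h_t(\bar x_t)-h_t(x_t)\phi_t(w_{t-1}+\zeta_t)\mid\mathcal G_t]\bigr\|\le Lb_t+\beta\|\xi_t\| .
\]
The action component of $\nabla c_t(\bar z_t)-\hat\nabla_t$ is zero. Hence
\[
\E\ip{\nabla c_t(\bar z_t)-\hat\nabla_t}{\Delta_t}\le\frac\alpha4\E\|\Delta_t\|^2+\frac1\alpha\E(Lb_t+\beta\|\xi_t\|)^2 .
\]
Strong convexity gives $c_t(\bar z_t)-c_t(z_t^\theta)\le\ip{\nabla c_t(\bar z_t)}{\Delta_t}-\frac\alpha2\|\Delta_t\|^2$. When we combine these two inequalities with Lemma~\ref{lem:newton}, the terms $\|\Delta_t\|^2$ cancel, and
\begin{equation}\label{eq:s2}
\sum_t\E[c_t(\bar z_t)-c_t(z_t^\theta)]\le C+\frac12\sum_t\E[\ell_t\|q_t\|^2]+C\sum_t\E[b_t^2+\rho_t^2].
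\end{equation}

\emph{Cost of the variance.} The matrix $G_0\T$ discards the state component of $\hat\nabla_t$. Also, $|h_t(x_t)|\le L$ and $\|\nabla g_t(\bar z_t)\|\le C$. Thus
\[
\|q_t\|^2\le C+C\sum_{i=1}^d\|\phi_{t+i}(w_{t+i-1}+\zeta_{t+i})\|^2 .
\]
Condition on $w_0,\dots,w_{t-1}$ and the auxiliary variable. This fixes $\ell_t$ and the probes in the sum, and the $i$-th summand then has mean $V_{t+i}$. Therefore
\[
\sum_t\E[\ell_t\|q_t\|^2]\le C\,\E\Bigl[\bigl(1+\max_tV_t\bigr)\sum_t\ell_t\Bigr]\le C\Bigl(1+\E\max_tV_t\Bigr)\log^2T .
\]
Together with~\eqref{eq:s1} and~\eqref{eq:s2}, this proves the theorem.
\end{proof}

\begin{remark}[Gaussian noise]
Let $w_t\sim N(0,\Sigma)$ with $\Sigma\succ0$, and suppose that $|h_t(0)|\le L$. The probe $\pi=\delta_0$, $\phi(w)=\Sigma^{-1}w$ is unbiased for every smooth cost, by~\eqref{eq:stein}. With $W=2+\max_t\|w_t\|$, the error in Lemma~\ref{lem:dap} is at most $CW^2$, and pathwise $\|q_t\|^2\le CW^6$ and $\sum_t\ell_t\le C\log T\log(TW)$. The same proof gives $\Reg=O(\log^5T)$, with a constant that also depends on $\Sigma$.
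\end{remark}

\section{Analysis}\label{sec:analysis}

The two parts of Theorem~\ref{thm:main} are dual to each other. If the ratio in~\eqref{eq:info} is small for every $h$, a good probe exists. If it is large for some $h$, that function changes the best action while being almost invisible to the learner.

\subsection{Upper Bound}

\begin{lemma}\label{lem:dual}
For every dither law $\pi$ there is a function $\phi$ such that $V+Tb^2\le d\,\cI_T(\mu,\pi)$.
\end{lemma}
\begin{proof}
Give $L^2(\mu*\pi)\times\cH$ the norm $(\|f\|_2^2+\|h\|_\cH^2/T)^{1/2}$. On the subspace of pairs $(h,h)$, the functional $\E\,\partial_ih(w)$ has squared norm at most $\cI_T(\mu,\pi)$. By the Hahn--Banach theorem, it extends to the whole space with the same norm. The extension has the form $(f,h)\mapsto\ip{\phi_i}{f}_{L^2}+\Xi_i(h)$ with $\Xi_i\in\cH^*$, and its squared norm is $\|\phi_i\|_2^2+T\|\Xi_i\|^2$. For $\phi=(\phi_1,\dots,\phi_d)$ we get $V=\sum_i\|\phi_i\|_2^2$ and $b^2\le\sum_i\|\Xi_i\|^2$.
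\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $\pi$ within $1$ of the infimum in~\eqref{eq:info}, and take $\phi$ from Lemma~\ref{lem:dual}. Then $V+T(b^2+\rho^2)\le d(1+\cI_T(\mu))$. Use this probe on rounds $m<t\le T$. The first $m$ rounds have $b_t\le1$, so Theorem~\ref{thm:reduction} gives the bound. By~\eqref{eq:stein}, the explicit probe has $V=I(\mu)$ and $b=\rho=0$.
\end{proof}

\subsection{Lower Bound}

Let $A=0$ and $B=I$. We hide a function $h$ behind independent offsets $n_t$, uniform on $[-1,1]$. For $i\in\{0,1\}$, \emph{environment $i$} has the costs
\begin{equation}\label{eq:env}
g_t(x,u)=\|x-\bar w\|^2+\|u\|^2,\qquad h_t(x)=n_t+i\,(1-n_t^2)\,h(x),\qquad\bar w=\E_\mu w .
\end{equation}
If $|h|\le1/4$ and $h$ is $1$-smooth on $\R^d$, then $\|\nabla h\|\le1$, and Assumption~3 holds with $\alpha=1$ and $\beta=2$.

For $|a|\le1/4$, the map $n\mapsto n+a(1-n^2)$ is an increasing bijection of $[-1,1]$ with derivative $1-2an$. Let $Q_a$ be the image of the uniform law under this map. A change of variables and the inequality $\log x\le x-1$ give
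\begin{equation}\label{eq:Qa}
\frac{dQ_a}{dQ_0}(o)=(1-4ao+4a^2)^{-1/2},\qquad
\mathrm{KL}(Q_0\|Q_a)=\E[(1-2an)\log(1-2an)]\le\tfrac43a^2 .
\end{equation}

Let $P_i$ be the law, in environment $i$, of the learner's seed and observations. The next lemma allows $\mu$ and $h$ to be drawn at random before the game, which will be used in Section~\ref{sec:ext}.

\begin{lemma}\label{lem:two}
Let $(\mu,h)$ be a random pair in which $|h|\le1/4$ and $h$ is $1$-smooth. Assume that $\bar w$ and $\Gamma=\frac23\E_\mu\nabla h(w)$ are deterministic. Suppose that an algorithm has pseudo-regret at most $R$ on every realization of both environments. Then:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\E_0\sum_t\|u_t\|^2\le R$;
\item if $\mathrm{TV}(P_0,P_1)\le1/12$, then $R\ge10^{-4}\,T\|\Gamma\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F(u)=\frac23\E_\mu h(u+w)$, so that $|F(u)-F(0)-\ip\Gamma u|\le\|u\|^2$. Given $(\mu,h)$, the variables $u_t$, $w_t$ and $n_{t+1}$ are independent, and $\E[1-n_{t+1}^2]=2/3$. In environment $i$, the expected cost of any controller minus that of the controller $u\equiv0$ is therefore
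\begin{equation}\label{eq:rel}
\E_i\Bigl[\|u_T\|^2+\sum_{t<T}\bigl(2\|u_t\|^2+i\,(F(u_t)-F(0))\bigr)\Bigr].
\end{equation}
Taking $i=0$ proves (a).

Now take $i=1$ and put $S=T\|\Gamma\|^2$. For the benchmark controller $u\equiv-\Gamma/6$, the quantity~\eqref{eq:rel} is at most $(\frac1{36}-\frac{T-1}{12})\|\Gamma\|^2\le-S/24$. For the learner it is at least
\[
\E_1\sum_{t<T}\bigl(\|u_t\|^2+\ip\Gamma{u_t}\bigr)\ge-\E_1Z,\qquad
Z=\min\Bigl\{\frac S4,\ \Bigl(S\sum_t\|u_t\|^2\Bigr)^{1/2}\Bigr\}.
\]
By the total variation bound and (a), $\E_1Z\le\E_0Z+S/48\le\sqrt{SR}+S/48$. Hence $R+\sqrt{SR}\ge S/48$, which implies (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $R$ be the worst-case pseudo-regret of the algorithm. We may assume that $R\le\cI_T(\mu)/2$. Run the algorithm in environment $0$, which does not involve $h$, and put $u_0=0$. Let $\pi$ be the law of
\[
\zeta=\pm\,u_\tau\one\{\|u_\tau\|\le3\},
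\]
with an independent fair sign and an independent $\tau$ uniform on $\{0,\dots,T-1\}$. By Lemma~\ref{lem:two}(a), $T\,\E\|\zeta\|^2\le R$, and so $\cI_T(\mu,\pi)\ge\cI_T(\mu)/2$. Hence there is an $f\in\cH$ with
\[
T\,\E f(w+\zeta)^2+\|f\|_\cH^2=1,\qquad T\|\E\nabla f(w)\|^2\ge\cI_T(\mu)/3 .
\]

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\B_{3/2}$ and vanishes outside $\B_2$. Let $h=\epsilon\chi f$, extended by zero. For a small constant $\epsilon$ that depends only on $\cH$, all translates of $h$ have $\cH$-norm at most $1$, we have $|h|\le1/4$, and $h$ is $1$-smooth. For $\cW^s$, the last property is the Sobolev embedding. Thus all costs in~\eqref{eq:env} satisfy our assumptions.

If $\|u_{t-1}\|>3$, then $h(x_t)=0$. The chain rule and~\eqref{eq:Qa} therefore give
\[
\mathrm{KL}(P_0\|P_1)\le\frac43\sum_{t=1}^T\E_0h(x_t)^2\le\frac83\,\epsilon^2\,T\,\E f(w+\zeta)^2\le\frac83\,\epsilon^2 ,
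\]
where the extra factor of $2$ accounts for the random sign. For $\epsilon\le1/14$, Pinsker's inequality gives $\mathrm{TV}(P_0,P_1)\le1/12$. Since $\Gamma=\frac23\epsilon\,\E\nabla f(w)$, Lemma~\ref{lem:two}(b) gives $R\ge c\,\cI_T(\mu)$.
\end{proof}

\section{Extensions to Unknown Noise Distributions}\label{sec:ext}

The learner observes the noise, so it can try to learn a probe. The obstacle is accuracy. To keep the regret polylogarithmic in Theorem~\ref{thm:reduction}, the bias after $n$ samples must be about $n^{-1/2}$, which is much smaller than the usual error of a nonparametric estimate of $\nabla\log p$. However, the bias only tests $\phi$ against members of $\cH$. In a Hilbert class this weaker goal can be met with no regularity assumption on $\mu$.

\begin{theorem}\label{thm:unknown}
Let $\cH$ be a Hilbert cost class. There is an algorithm that does not know $\mu$ and satisfies, for every law $\mu$ on $\B_1$,
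\[
\Reg\le C\,(1+\cI_T(\mu))\log^5T .
\]
A version that never dithers satisfies $\Reg\le C(1+\cI_T(\mu,\delta_0))\log^3T$.
\end{theorem}

For $\cW^s$ with $s>2+d/2$, Theorem~\ref{thm:main}(ii) shows that the first algorithm is optimal for all noise distributions at once, up to logarithmic factors. It optimizes over dither laws, and we do not claim that this step is efficient. The second version runs in polynomial time, given the reproducing kernel of $\cH$ and its derivatives. By Proposition~\ref{prop:rates}(e), it has $O(\log^3T)$ regret in bandit linear--quadratic control with hidden adversarial state costs, under any unknown bounded noise that is symmetric with nonsingular covariance, or that has a density.

Some extra smoothness is needed for such results, and we can say exactly how much.

\begin{theorem}\label{thm:threshold}
Let $\cH=\cC^s$ with $s\ge2$, and suppose that $\mu$ is unknown.
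\begin{enumerate}[label=(\roman*)]
\item If $s\ge1+d/2$, there is an algorithm with $\Reg\le C(1+I(\mu))\log^3T$ for every $\mu$.
\item If $s<1+d/2$, then in the setting of Theorem~\ref{thm:main}(ii), for every algorithm there are costs and a law with $I(\mu)\le C$ on which
\[
\Reg=\tilde\Omega(T^\vartheta),\qquad\vartheta=\min\Bigl\{\frac1{s+1},\ \frac{d+2-2s}{d+2+2s}\Bigr\}>0 .
\]
\end{enumerate}
\end{theorem}

For costs that are only strongly convex and smooth, polylogarithmic regret is thus possible in every dimension when the noise distribution is known, and exactly for $d\le2$ when it is not. We do not claim that the exponent $\vartheta$ is optimal. Both theorems are proved in Appendix~\ref{app:ext}.

\appendix

\section{Proof of Proposition~\ref{prop:rates}}\label{app:rates}

Write $\|h\|=\|h\|_\cH$. In parts (b)--(e), constants may depend on $\mu$, and we take $T$ to be large.

\paragraph{(a)} The first bound is~\eqref{eq:leI}. For the second, let $\zeta$ be $r=T^{-1/4}$ times a fixed symmetric variable on $\B_1$ with finite Fisher information. Apply~\eqref{eq:stein} to $\zeta$ for each fixed $w$. Since $\nabla h$ is $C\|h\|$-Lipschitz,
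\[
\|\E\nabla h(w)\|^2\le Cr^{-2}\E h(w+\zeta)^2+Cr^2\|h\|^2=C\sqrt T\bigl(\E h(w+\zeta)^2+\|h\|^2/T\bigr).
\]
Also, $T\,\E\|\zeta\|^2\le\sqrt T$.

\paragraph{(b)} Let $r=T^{-1/(2s+1)}$, and let $S_\tau=\{p>\tau\}$ for $0<\tau<\|p\|_\infty$. All the convex sets $S_{\tau/2}$ contain one fixed open ball $O$. For $x\in\partial S_\tau$, the ball $O_x=x+r(O-x)$ lies in $S_{\tau/2}\cap(x+\B_{2r})$.

Let $P$ be the Taylor polynomial of $h$ at $x$, of degree $s-1$. On $O_x$ it differs from $h$ by at most $Cr^s\|h\|$. After rescaling by $r$, equivalence of norms on polynomials gives $P(x)^2\le Cr^{-d}\int_{O_x}P^2$, uniformly in $x$. Hence
\[
h(x)^2\le Cr^{2s}\|h\|^2+Cr^{-d}\int_{S_{\tau/2}\cap(x+\B_{2r})}h^2 .
\]
The boundary of a convex set has area at most $Cr^{d-1}$ inside any ball of radius $2r$. The divergence theorem, Cauchy--Schwarz and Fubini's theorem now give
\[
\Bigl\|\int_{S_\tau}\nabla h\Bigr\|^2\le C\int_{\partial S_\tau}h^2\le Cr^{2s}\|h\|^2+\frac Cr\int_{S_{\tau/2}}h^2 .
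\]
We have $\E\nabla h(w)=\int d\tau\int_{S_\tau}\nabla h$ and $\int d\tau\int_{S_{\tau/2}}h^2\le2\E h(w)^2$. Integrating over $\tau$, we get
\[
\|\E\nabla h(w)\|^2\le\frac Cr\bigl(\E h(w)^2+\|h\|^2/T\bigr),
\]
so $\cI_T(\mu,\delta_0)\le C/r$.

Now let $\mu$ be uniform on a convex body $S$. Let $\eta_r$ be an even mollifier at scale $r$, and put $f=\partial_1(\one_S*\eta_r)$ and $h=-r^{s+1}f*\eta_r$. Then $\|h\|\le C$ and $|h|\le Cr^s$. Both $f$ and $h$ vanish outside a neighborhood of $\partial S$ of volume at most $Cr$.

The function $\one_S*\eta_r$ has compact support and equals $1$ on a fixed ball, so $\int|f|\ge c$. By Cauchy--Schwarz, $\int f^2\ge c/r$. Integration by parts gives
\[
\E\,\partial_1h(w)=\frac{r^{s+1}}{\operatorname{vol}(S)}\int f^2\ge cr^s .
\]
For every $\pi$, the law $\mu*\pi$ has density at most $1/\operatorname{vol}(S)$, so $\E h(w+\zeta)^2\le Cr^{2s+1}=C/T$. Thus $\cI_T(\mu,\pi)\ge cTr^{2s}=c/r$.

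\paragraph{(c)} Let $r=T^{-1/(2s+1+a)}$, so that the claimed order is $r^{a-1}$. Let $\chi$ be the piecewise linear cutoff that vanishes within distance $r$ of $\pm1$ and equals $1$ beyond distance $2r$. Since $a<1$, we have $\int((p\chi)')^2/p\le Cr^{a-1}$. Integration by parts gives
\[
\Bigl(\int h'p\chi\Bigr)^2\le Cr^{a-1}\E h(w)^2 .
\]
The measure $p(1-\chi)$ has mass at most $Cr^{1+a}$. At distances between $r$ and $2r$ from an endpoint, $p\ge cr^a$. The polynomial argument from (b), applied to this interval, shows that within distance $2r$ of the endpoint
\[
(h')^2\le Cr^{2s-2}\|h\|^2+Cr^{-3-a}\E h(w)^2 .
\]
Together, these bounds give $(\E h'(w))^2\le Cr^{a-1}(\E h(w)^2+\|h\|^2/T)$, which is the upper bound.

For the lower bound, take $h(x)=r^s\Psi((x-1)/r)$. Here $\Psi$ is smooth, supported in $[-1,1]$, nondecreasing on $[-1,0]$, and positive at $0$. Then $\|h\|\le C$ and $\E h'(w)\ge cr^{s+a}$. By Chebyshev's inequality,
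\[
\E h(w+\zeta)^2\le Cr^{2s}\bigl(r^{1+a}+\rho^2/r^2\bigr).
\]
If $\rho^2\le r^{3+a}$, this is at most $C/T$, and $\cI_T(\mu,\pi)\ge cTr^{2s+2a}=cr^{a-1}$. Otherwise $T\rho^2\ge r^{2-2s}\ge r^{a-1}$.

\paragraph{(d)} Fix a smooth $h$ with $h=0$ and $\partial_1h=1$ on the support of $\mu$. Then $\E h(w+\zeta)^2\le C\rho^2$, and
\[
\cI_T(\mu)\ge\inf_{\rho}\Bigl\{\frac c{\rho^2+1/T}+T\rho^2\Bigr\}\ge2\sqrt{cT}-1 .
\]
The matching upper bound is (a).

\paragraph{(e)} Suppose that $\mu$ is symmetric about $\bar w$, with covariance $\Sigma\succ0$. Expanding a quadratic $h$ around $\bar w$ gives $\E[h(w)\Sigma^{-1}(w-\bar w)]=\nabla h(\bar w)=\E\nabla h(w)$, and Cauchy--Schwarz bounds the ratio in~\eqref{eq:info}. In the other case, $(\E h(w)^2)^{1/2}$ is a norm on the finite-dimensional space $\cQ$, so the linear map $h\mapsto\E\nabla h(w)$ is bounded with respect to it. \qed

\section{Proofs for Unknown Noise Distributions}\label{app:ext}

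In a Hilbert cost class there are elements $e_x$ and $e_x^{(i)}$ with $h(x)=\ip{e_x}h$ and $\partial_ih(x)=\ip{e_x^{(i)}}h$. By~\eqref{eq:class}, they have norm at most $1$.

\subsection{Learning a Probe}

The first lemma is a version of Lemma~\ref{lem:dual} that uses only samples.

\begin{lemma}\label{lem:lms}
Let $\cH$ be a Hilbert cost class and let $\pi$ be a dither law. From $n$ independent samples of $\mu$ one can construct $\phi$ with $\E[V+nb^2]\le Cd\,(1+\cI_n(\mu,\pi))$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let the samples be $w_1,\dots,w_n$, and let $X_j=w_j+\zeta_j$ with simulated independent $\zeta_j\sim\pi$. Fix a coordinate $i$. Starting from $f_1=0$, set
\[
f_{j+1}=f_j-\tfrac12D_j,\qquad D_j=f_j(X_j)\,e_{X_j}-e_{w_j}^{(i)},\qquad\phi_i=\frac1n\sum_{j=1}^nf_j .
\]
Write $\cI=\cI_n(\mu,\pi)$, $a_j=\E f_j(X_j)^2$ and $s_j=\E\|f_j\|_\cH^2$. Then $\E\|D_j\|_\cH^2\le2a_j+2$. Since $f_j$ is independent of $(w_j,\zeta_j)$, the definition of $\cI$ and the inequality $\sqrt{xy}\le x+y/4$ give
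\[
\E\,\partial_if_j(w_j)\le\cI+\tfrac14(a_j+s_j/n).
\]
Expanding the square, $s_{j+1}=s_j-a_j+\E\,\partial_if_j(w_j)+\frac14\E\|D_j\|_\cH^2$. Hence
\[
s_{j+1}+\tfrac14a_j\le\Bigl(1+\frac1{4n}\Bigr)s_j+\cI+\tfrac12 .
\]
Iterating gives $s_j\le2n(1+\cI)$ for $j\le n+1$. Summing then gives $\sum_ja_j\le6n(1+\cI)$. By convexity, the expected second moment of $\phi_i$ under $\mu*\pi$ is at most $6(1+\cI)$.

Let $\bar D_j$ be the conditional mean of $D_j$ given the first $j-1$ steps. For $h\in\cH$, the inner product $\ip{\bar D_j}h$ equals $\int f_jh\,d(\mu*\pi)-\int\partial_ih\,d\mu$. So the bias in coordinate $i$ is $\|\frac1n\sum_j\bar D_j\|_\cH$. The updates telescope:
\[
\sum_j\bar D_j=-2f_{n+1}-\sum_j(D_j-\bar D_j).
\]
Martingale differences in a Hilbert space are orthogonal, so
\[
\E\Bigl\|\sum_j\bar D_j\Bigr\|_\cH^2\le8s_{n+1}+2\sum_j(2a_j+2)\le Cn(1+\cI).
\]
Summing over the coordinates proves the lemma.
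\end{proof}

The second lemma lets us choose the dither from the empirical distribution.

\begin{lemma}\label{lem:emp}
Let $\cH$ be a Hilbert cost class, and let $\hat\mu$ be the empirical law of $n\le T$ samples of $\mu$. With probability at least $1-1/T$, the numbers $1+\cI_n(\mu,\pi)$ and $1+\cI_n(\hat\mu,\pi)$ are within a factor $C\log T$ of each other, for all dither laws $\pi$ at once.
\end{lemma}
\begin{proof}
Put $\delta=C_1(\log T)/n$ for a large constant $C_1$. We claim that, with the stated probability, all $h\in\cH$ and $y\in\B_3$ satisfy
\begin{equation}\label{eq:iso}
\|\E_{\hat\mu}\nabla h-\E_\mu\nabla h\|^2\le C\delta\|h\|_\cH^2,\qquad
\E_{\hat\mu}h(w+y)^2\le2\E_\mu h(w+y)^2+C\delta\|h\|_\cH^2,
\end{equation}
and also the second inequality with $\mu$ and $\hat\mu$ exchanged. This is trivial if $\delta\ge1$, so let $\delta<1$.

The norm of $\E_{\hat\mu}e_w^{(i)}-\E_\mu e_w^{(i)}$ has mean at most $n^{-1/2}$, and changing one sample changes it by at most $2/n$. The first inequality follows from McDiarmid's inequality.

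For the second we use the matrix Chernoff bound~\cite{Tropp}: the average of $n$ i.i.d.\ positive definite $N\times N$ matrices with $Z\preceq R\,\E Z$ lies between $\frac12\E Z$ and $2\E Z$, except with probability $2Ne^{-n/(8R)}$. Let $[x]$ denote rounding to a $1/T$-net of $\B_4$ of size at most $(CT)^d$. For fixed $y$, apply the bound to
\[
Z=e_{[w+y]}\otimes e_{[w+y]}+\delta I
\]
on the span of the elements $e_x$ with $x$ in the net. Here $N\le(CT)^d$ and $R=2/\delta$. Take a union bound over $y$ in a $1/T$-net of $\B_3$. By~\eqref{eq:class}, each rounding changes $h^2$ by at most $2\|h\|_\cH^2/T$. This proves the claim.

Average~\eqref{eq:iso} over $y\sim\pi$. Then
\begin{align*}
\|\E_\mu\nabla h\|^2&\le2\,\cI_n(\hat\mu,\pi)\bigl(\E_{\hat\mu*\pi}h^2+\|h\|_\cH^2/n\bigr)+C\delta\|h\|_\cH^2\\
&\le C\log T\,\bigl(1+\cI_n(\hat\mu,\pi)\bigr)\bigl(\E_{\mu*\pi}h^2+\|h\|_\cH^2/n\bigr).
\end{align*}
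The other direction is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

For each power of two $n\ge m$, use one probe throughout the epoch $4n\le t<8n$. Before the first epoch use $(\delta_0,0)$. Let $\hat\mu$ be the empirical law of $w_0,\dots,w_{n-1}$, and choose $\pi$ within $1$ of the infimum that defines $\cI_n(\hat\mu)$. Then construct $\phi$ from $w_n,\dots,w_{2n-1}$ by Lemma~\ref{lem:lms}. These probes are admissible.

On the event of Lemma~\ref{lem:emp}, we use the comparison once in each direction and get
\[
\cI_n(\mu,\pi)+n\rho^2\le C\log T\,(1+\cI_n(\hat\mu))\le C\log^2T\,(1+\cI_n(\mu)).
\]
Off this event, the left side is at most $10n$. By Lemma~\ref{lem:lms} and monotonicity in the horizon,
\[
\E[V+n(b^2+\rho^2)]\le C(1+\cI_T(\mu))\log^2T .
\]
The epoch has length $4n$, and there are $O(\log T)$ epochs. Bound $\max_tV_t$ by the sum over epochs and apply Theorem~\ref{thm:reduction}. This proves the first bound.

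For the second, take $\pi=\delta_0$ in every epoch. Lemma~\ref{lem:lms} gives $\E[V+nb^2]\le C(1+\cI_T(\mu,\delta_0))$, and the same summation applies. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Part (i).} Let $\hat h$ denote the Fourier transform, and let $\cH'$ be the Hilbert space with the norm
\[
\|h\|_{\cH'}^2=C_2\log T\int_{\R^d}|\hat h(\omega)|^2\,(1+\|\omega\|)^{d+2}\,(1+\|\omega\|/T)^2\,d\omega .
\]
We have $\int(1+\|\omega\|)^{-d}(1+\|\omega\|/T)^{-2}d\omega\le C\log T$. By Fourier inversion and Cauchy--Schwarz, $\cH'$ satisfies~\eqref{eq:class} for a suitable $C_2=C_2(d)$. Its restrictions to $\B_4$, with the quotient norm, form a Hilbert cost class.

Learn probes for this class as in the previous proof, with no dither. By~\eqref{eq:leI} and Lemma~\ref{lem:lms}, the bias $b'$ with respect to $\cH'$ satisfies $\E[V+nb'^2]\le C(1+I(\mu))$.

Now let $h\in\cC^s$ have norm at most $1$. Extend it to a compactly supported function with bounded $W^{s,\infty}(\R^d)$ norm, and let $\tilde h$ be its mollification at scale $1/T$. The values and gradients of $h$ and $\tilde h$ differ by at most $C/T$. The Fourier transform of the mollifier is at most $C/(1+\|\omega\|/T)$ in absolute value, and $2s\ge d+2$. Hence $\|\tilde h\|_{\cH'}\le C\sqrt{\log T}$. The bias with respect to $\cC^s$ therefore satisfies
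\[
b\le C\sqrt{\log T}\,b'+C(1+\sqrt V)/T .
\]
Theorem~\ref{thm:reduction} gives $\Reg\le C(1+I(\mu))\log^3T$.

\paragraph{Part (ii).} We put matching small bumps in the noise density and in the cost. The learner cannot identify their signs, but their correlation changes the mean gradient.

\emph{Construction.} Fix a smooth symmetric density $p_0$ on $\B_1$ that has finite Fisher information and equals a positive constant on some cube. Divide this cube into cells of side $r$, with lower corners $y_j$. Fix a nonzero smooth $\Psi$, supported inside $(0,1)^d$, with $\int\Psi=0$. Let $\psi=\partial_1\Psi$. Write $\Psi_j(x)=\Psi((x-y_j)/r)$, and define $\psi_j$ in the same way. For independent fair signs $\sigma_j$, let
\[
p_\sigma=p_0\Bigl(1+r\sum_j\sigma_j\psi_j\Bigr),\qquad h_\sigma=r^s\sum_j\sigma_j\Psi_j .
\]
The function $\psi$ is orthogonal to all affine functions. If $\Psi$ is scaled to be small enough, $p_\sigma$ is therefore a density with mean zero, and its Fisher information is at most $C$. Moreover, $h_\sigma$ is $1$-smooth, $|h_\sigma|\le1/4$, and all its translates have $\cC^s$-norm at most $1$.

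Since $\int\nabla\Psi=0$ and $\sigma_j^2=1$, we have $\int p_\sigma\nabla h_\sigma=c_0r^s\int\psi\nabla\Psi$, where $c_0$ is the mass of the cube. This vector does not depend on $\sigma$, and its first coordinate is $c_0r^s\int\psi^2$. By Lemma~\ref{lem:two}, the regret is at least $cTr^{2s}$ whenever $\mathrm{TV}(P_0,P_1)\le1/12$.

\emph{Information.} The noise sequence has the same law in both environments. Condition on the learner's seed and on the entire noise sequence, and apply the chain rule to the observations $o_t=h_t(x_t)$. Under $P_0$ they are independent and uniform. Write $\varphi_a=dQ_a/dQ_0$. By~\eqref{eq:Qa}, $\varphi_a(o)=1+2ao+O(a^2)$.

Under $P_1$, let $\bar\sigma_t$ be the posterior mean of the sign of the cell that contains $x_t$, given the seed, the noise, and $o_1,\dots,o_{t-1}$. Put $\bar\sigma_t=0$ if there is no such cell. The conditional density of $o_t$ with respect to $Q_0$ is $1+O(r^s|\bar\sigma_t|+r^{2s})$. Bounding relative entropy by the $\chi^2$ divergence gives
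\begin{equation}\label{eq:klbump}
\mathrm{KL}(P_1\|P_0)\le C\sum_{t=1}^T\bigl(r^{2s}\,\E_1\bar\sigma_t^2+r^{4s}\bigr).
\end{equation}

Each factor of the likelihood involves at most one sign, so the signs are independent under the posterior. The log-odds of $\sigma_j$ before observation $t$ are
\[
\Lambda_{j,t}=\sum_{i=0}^T\log\frac{1+r\psi_j(w_i)}{1-r\psi_j(w_i)}+\sum_{i=1}^{t-1}\log\frac{\varphi_{r^s\Psi_j(x_i)}(o_i)}{\varphi_{-r^s\Psi_j(x_i)}(o_i)} .
\]
To bound each of the two sums, condition on $\sigma$ and reveal the game in its natural order. Every term is $O(r)$. It is nonzero only if $w_i$, or respectively $x_i=u_{i-1}+w_{i-1}$, falls in cell $j$. Since $p_\sigma$ is bounded, this has conditional probability $O(r^d)$. So the conditional second moment of each term is $O(r^{d+2})$.

The conditional mean of each term is also $O(r^{d+2})$. For the first sum this follows from $\int\psi=0$. For the second, the mean given $x_i$ is, up to sign, $\mathrm{KL}(Q_a\|Q_{-a})=O(r^{2s})$ with $|a|\le r^s$.

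We use Freedman's inequality~\cite{Freedman}: a martingale started at zero, with increments at most $R$ in absolute value and total conditional variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2Rx))$. Our choice of $r$ below makes the number of cells polynomial in $T$. A union bound over $j$ and $t$ then shows that, with probability at least $1-1/T$,
\[
\max_{j,t}|\Lambda_{j,t}|\le C\Bigl(Tr^{d+2}+\sqrt{Tr^{d+2}\log T}+r\log T\Bigr).
\]
Since $|\bar\sigma_t|\le\min\{1,\max_j|\Lambda_{j,t}|\}$, we get $\E_1\bar\sigma_t^2\le C(Tr^{d+2}+r^2)\log^2T+1/T$. By~\eqref{eq:klbump},
\[
\mathrm{KL}(P_1\|P_0)\le C\bigl(T^2r^{d+2+2s}+Tr^{2s+2}\bigr)\log^2T+Cr^{2s}.
\]

Choose $r$ to divide the side of the cube and to be within a factor of $2$ of
\[
\frac1{\log T}\min\bigl\{T^{-2/(d+2+2s)},\ T^{-1/(2s+2)}\bigr\}.
\]
The divergence then tends to zero, so $\mathrm{TV}(P_0,P_1)\le1/12$ for large $T$. The regret is at least $cTr^{2s}=\tilde\Omega(T^\vartheta)$. \qed

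\end{document}
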